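\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\conv}{\circledast}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Lp}[2]{\|#1\|_{L^{#2}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\g}{\mathsf g}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Spikes or Tones: The Channel Threshold for Preconditioned\\ Multichannel Sparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
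\maketitle

\begin{abstract}
Qu, Li and Zhu recover a kernel $\mb a\in\R^n$ and $p$ Bernoulli--Gaussian inputs of density $\theta$ from their circular convolutions by minimizing a preconditioned Huber loss over the sphere and then rounding with a linear program. We ask what beats the true solution when there are too few channels, and when it stops doing so. The competitor we find is a pure tone at a frequency where one channel happens to dominate. For every fixed $\theta\in(0,1)$ and every invertible kernel, we prove that order $\log n$ channels are necessary and sufficient for the formulation to be exact. As $\theta\to0$ the threshold is $(1+o(1))\log n/\log(1/\theta)$. Above it, global minimization and rounding recover the kernel exactly. Below it, every global minimizer is almost orthogonal to every true solution. Earlier analyses of this formulation and its $\log\cosh$ variant, which also cover gradient descent, need at least $n^{4.5}$ channels and depend on the condition number. At the threshold the loss does not concentrate, so we use a small-ball argument for minimum-norm Fourier interpolants.
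\end{abstract}

\section{Introduction}
In multichannel sparse blind deconvolution (MCS-BD) one observes
\[
\mb y_i=\mb a\conv\mb x_i\in\R^n,\qquad i=1,\dots,p,
\]
and seeks the kernel $\mb a$ and the sparse inputs $\mb x_i$. A standard approach whitens the data and searches the unit sphere for the filter whose output has the smallest $\ell^1$ or Huber loss \cite{QLZ}. Existing analyses take $p$ so large that the whitening matrix and the loss are close to their population versions. We ask what happens before that point. \emph{Which filters look sparser than the truth, and how many channels does it take to eliminate all of them?}

\paragraph{Prior work on MCS-BD.}
Wang and Chi \cite{WC} analyzed a linear program for spiky kernels and very sparse inputs. Li and Bresler \cite{LB} handled invertible kernels and constant density by $\ell^4$-maximization. Qu, Li and Zhu \cite{QLZ} introduced the Huber formulation with linear programming (LP) rounding, and Shi and Chi \cite{SC} studied a $\log\cosh$ loss. All four give efficient algorithms, and all need polynomially many channels (Table~\ref{tab}). From experiments, the authors of \cite{QLZ} suggested that polylogarithmically many channels suffice for the $\ell^1$ and Huber losses. They also conjectured that logarithmic factors are necessary, although counting parameters gives no reason for them.

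\begin{table}[h]
\centering
\caption{Guarantees for MCS-BD. Here $\kappa$ is the condition number of the kernel. The first four rows omit logarithmic factors and the dependence on accuracy.}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
 & Assumptions & Channels & Guarantee for\\ \hline
\cite{WC} & spiky $\mb a$, $\theta=O(n^{-1/2})$ & $n$ & a linear program\\
\cite{LB} & invertible $\mb a$ & $\max\{n,\kappa^8\}n^8$ & noisy gradient descent\\
\cite{QLZ} & invertible $\mb a$, $\theta<1/3$ & $\kappa^8n^5$ & gradient descent and rounding\\
\cite{SC} & invertible $\mb a$, $\theta<1/3$ & $\kappa^8n^{4.5}$ & gradient descent\\
\textbf{Here} & invertible $\mb a$, $\theta<1$ & $\log n$ (also necessary) & global minimizers and rounding\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
We prove both predictions of \cite{QLZ} for global minimizers, identify the source of the logarithm, and find the leading constant for sparse inputs.
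\begin{framed}
\noindent The preconditioned formulation needs $\Theta(\log n)$ channels, whatever the invertible kernel. For small $\theta$ its global minimizers change from nearly uninformative to exact at $p\approx\log n/\log(1/\theta)$.
\end{framed}
Here is why this value appears. At a given frequency, the Fourier coefficients of the $p$ inputs form a nearly Gaussian vector. With probability roughly $\theta^p$ this vector is so concentrated that its $\ell^1/\ell^2$ ratio is below that of the inputs. A filter that passes only this frequency then beats the truth. There are about $n/2$ frequencies, so such a \emph{resonance} occurs when $n\theta^p\gg1$. Most of our work goes into showing that no combination of frequencies does substantially better. We do not claim that gradient descent from a random start finds the global minimizer with this few channels.

\paragraph{Organization.}
Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states the results and outlines the analysis, and Section~\ref{sec:discuss} discusses related work. The appendices contain the proofs.

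\section{Problem Formulation}\label{sec:problem}
\subsection{Assumptions and the two-stage formulation}
The kernel $\mb a$ is \emph{invertible}: its discrete Fourier transform has no zeros. The inputs are $\mb x_i=\theta^{-1/2}\mb b_i\odot\mb g_i$, where all entries of the $\mb b_i$ and $\mb g_i$ are independent and are Bernoulli$(\theta)$ and standard Gaussian, respectively. The factor $\theta^{-1/2}$ does not affect the programs below. We fix $\theta\in(0,1)$ and let $n\to\infty$ with $p=p(n)\ge1$. ``With high probability'' (w.h.p.) means with probability tending to one.

Write $\mb C_{\mb y}$ for the circulant matrix of $\mb y$. For $\mu\ge0$ let $h_\mu(z)=|z|$ if $|z|\ge\mu$, and $h_\mu(z)=z^2/(2\mu)+\mu/2$ otherwise. The first stage of \cite{QLZ} is
\begin{equation}\label{eq:prog}
\min_{\mb q\in\mathbb S^{n-1}}\varphi_\mu(\mb q):=\frac1{np}\sum_{i,t}h_\mu\big((\mb C_{\mb y_i}\mb P\mb q)_t\big),\qquad
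\mb P=\Big(\frac1{\theta np}\sum_{i}\mb C_{\mb y_i}^\top\mb C_{\mb y_i}\Big)^{-1/2}.
\end{equation}
Thus $\varphi_0$ is the $\ell^1$ loss, and $\varphi_0\le\varphi_\mu\le\varphi_0+\mu/2$. Given an output $\mb r$ of the first stage, the second stage is the LP
\begin{equation}\label{eq:lp}
\min_{\mb q\in\R^n}\varphi_0(\mb q)\quad\text{s.t.}\quad\ip{\mb r}{\mb q}=1.
\end{equation}
A \emph{target} is a unit vector $\mb q_\star$ for which $\mb a\conv\mb P\mb q_\star$ is a multiple of a standard basis vector. The set $\mc Q_\star$ of targets has $2n$ elements, all with the same loss. Each determines the kernel and the inputs up to shift and scale.

\subsection{An exact reduction}
Index time by $\mathbb Z_n$. For arrays $\mb z\in\R^{p\times n}$, let $\avg$ denote the average over all entries. Put $\Lp{\mb z}{s}=(\avg|\mb z|^s)^{1/s}$ and $\ip{\mb z}{\mb z'}=\avg(\mb z\odot\mb z')$. Let $\mb x$ and $\mb b$ be the arrays with rows $\mb x_i$ and $\mb b_i$, and define
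\[
\mb T\mb w=(\mb x_i\conv\mb w)_{i\le p},\qquad \mc L=\mb T(\R^n),\qquad \bar{\mb x}=\mb x/\Lp{\mb x}{2},\qquad \rho=\sqrt{2\theta/\pi}.
\]
By the law of large numbers, w.h.p.\ $\Lp{\mb x}{2}=1+o(1)$ and $\rho_n:=\Lp{\bar{\mb x}}{1}=\rho+o(1)$. On the event $\mb b\ne\mb0$, almost surely $\mb T$ is injective and $\mb P$ exists.

Set $\mb Z\mb q=\theta^{-1/2}\mb T(\mb a\conv\mb P\mb q)$. The definition of $\mb P$ gives
\begin{equation}\label{eq:iso}
\Lp{\mb Z\mb q}{2}=\|\mb q\|,\qquad \varphi_\mu(\mb q)=\avg h_\mu(\sqrt\theta\,\mb Z\mb q).
\end{equation}
So $\mb Z$ is an isometry from $\R^n$ onto $\mc L$, and it maps the targets to the signed shifts of $\bar{\mb x}$. In particular, minimizing $\varphi_0$ is the same as minimizing the $L^1/L^2$ ratio over $\mc L$. The space $\mc L$ does not depend on $\mb a$, so all our results hold simultaneously for all invertible kernels.

\section{Main Results and Analysis}\label{sec:main}
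\begin{theorem}[Exact recovery]\label{thm:upper}
There are absolute constants $\theta_0,C_0,C_1>0$ with the following property. Put
\[
\alpha_+(\theta)=\begin{cases}\big(\log\frac1\theta-2\log\log\frac1\theta-C_0\big)^{-1},&\theta\le\theta_0,\\[2pt] C_1\theta^{-2}(1-\theta)^{-6},&\theta>\theta_0.\end{cases}
\]
If $p\ge\alpha_+(\theta)\log n$, then w.h.p.\ the following hold for every invertible kernel and every target $\mb q_\star$.
\begin{enumerate}
\item[(i)] For all $\mb q\in\mathbb S^{n-1}$,
\[
\varphi_0(\mb q)-\varphi_0(\mb q_\star)\ge\frac{\theta(1-\theta)^3}{3000}\dist(\mb q,\mc Q_\star).
\]
\item[(ii)] If $\mb r\in\mathbb S^{n-1}$ and $\|\mb r-\mb q_\star\|\le(1-\theta)/7$, the unique solution of \eqref{eq:lp} is $\mb q_\star/\ip{\mb r}{\mb q_\star}$.
\item[(iii)] If $\mu\le\theta(1-\theta)^4/11000$ and $\mb r$ is any global minimizer of \eqref{eq:prog}, then \eqref{eq:lp} returns a multiple of a target.
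\end{enumerate}
\end{theorem}

\begin{theorem}[Failure]\label{thm:lower}
Fix $\alpha\in(0,10]$ and $\mu\ge0$, and put
\[
\tau=\sqrt{\frac{8}{\pi e\theta}}\;e^{-1/(2\alpha)}+\frac\mu\theta .
\]
If $p\le\alpha\log n$, then w.h.p., for every invertible kernel, every global minimizer $\mb q$ of \eqref{eq:prog} and every target $\mb q_\star$,
\[
\varphi_0(\mb q)\le(\tau+o(1))\varphi_0(\mb q_\star),\qquad \|\mb q-\mb q_\star\|\ge(1-\tau)\rho-o(1),\qquad |\ip{\mb q}{\mb q_\star}|\le3\sqrt\tau .
\]
If $p=o(\log n)$, the last bound can be replaced by $o(1)$, for every fixed $\theta$ and $\mu$.
\end{theorem}

For $\alpha=(1-\delta)/\log(1/\theta)$ we have $\tau\le\theta^{\delta/2}+\mu/\theta$. The two theorems therefore meet.

\begin{corollary}[The threshold]
Let $\delta\in(0,1)$. Fix $\theta$ small enough in terms of $\delta$, and $\mu\ge0$ small enough in terms of $\theta$ and $\delta$. Then w.h.p.:
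\begin{itemize}
\item if $p\ge(1+\delta)\log n/\log(1/\theta)$, solving \eqref{eq:prog} and then \eqref{eq:lp} gives exact recovery;
\item if $p\le(1-\delta)\log n/\log(1/\theta)$, every global minimizer $\mb q$ of \eqref{eq:prog} has $|\ip{\mb q}{\mb q_\star}|\le\delta$ for all targets.
\end{itemize}
\end{corollary}

\paragraph{Remark 1.}
\begin{itemize}
\item \emph{The $\ell^1$ loss needs no rounding.} By part (i), its global minimizers are exactly the targets. Exact recovery without rounding was observed numerically in \cite{QLZ}.
\item \emph{Smoothing and conditioning.} The parameter $\mu$ can be independent of $n$, whereas \cite{QLZ} requires $\mu=O(n^{-1/2})$. The condition number plays no role in the noiseless problem.
\item \emph{Rounding.} Part (ii) is a polynomial-time guarantee. With $O(\log n)$ channels, any estimate within the constant distance $(1-\theta)/7$ of a target is made exact by one LP.
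\end{itemize}

\subsection{The geometry of the output space}
Theorem~\ref{thm:lower} comes from the following property of $\mc L$. Its bound does not involve $\theta$.

\begin{proposition}[Resonance]\label{prop:res}
If $\alpha\in(0,10]$ and $p\le\alpha\log n$, then w.h.p.\ some $\mb z\in\mc L$ has $\Lp{\mb z}{2}=1$ and
\[
\Lp{\mb z}{1}\le\frac{4}{\pi\sqrt e}\,e^{-1/(2\alpha)}+o(1).
\]
If $p\to\infty$, one can take $\mb z=\mb T\mb w$ with $\mb w$ a single sinusoid.
\end{proposition}

The population $L^1/L^2$ ratio for a sinusoidal filter tends to $\sqrt{2/\pi}$. When $\alpha\approx1/\log(1/\theta)$, Proposition~\ref{prop:res} finds one whose empirical ratio is at most about $\sqrt\theta$. No uniform law of large numbers can therefore hold at the threshold. We show instead that filters with a small ratio obey the population lower bound.

\begin{proposition}[Localization]\label{prop:loc}
Let $\eps_0=(1-\theta)^3/1000$ and $p\ge\alpha_+(\theta)\log n$. Then w.h.p.\ every unit $\mb w$ with $\Lp{\mb T\mb w}{1}\le2\rho\Lp{\mb T\mb w}{2}$ satisfies
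\[
\big|\Lp{\mb T\mb w}{2}-1\big|\le\eps_0,\qquad \Lp{\mb T\mb w}{1}\ge\rho\Big[1+\frac{1-\theta}2\big(1-\|\mb w\|_\infty^2\big)-\eps_0\Big].
\]
\end{proposition}

\paragraph{Remark 2.}
We split $\mb w$ into a part with a flat spectrum and a part supported on $o(n)$ frequencies. The flat part concentrates for every $\alpha>0$. The key estimate, Proposition~\ref{prop:small}, concerns the other part. We reveal its frequencies in decreasing order of amplitude. After each one, we form the array of least $L^s$ norm, with $s$ close to $1$, that matches the Fourier data seen so far. By uniform convexity, if the final norm is small then these interpolants predict the next Fourier coefficient well. An accurate prediction in $\mathbb C^p$ is unlikely, and choosing the frequency offers only $n$ attempts. This yields the scale $e^{-1/(2\alpha)}$ of Proposition~\ref{prop:res}, however many frequencies are combined.

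\subsection{From geometry to exact recovery}
Localization places every near-minimizer close to a target. There we use a sharpness inequality.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\nu=(1-\theta)\rho/3$ and $p\ge\alpha_+(\theta)\log n$. Then w.h.p.
\[
\Lp{\beta\bar{\mb x}+\mb\zeta}{1}\ge\beta\rho_n+\nu\Lp{\mb\zeta}{2}
\]
for all $\beta\in\R$ and all $\mb\zeta\in\mc L$ orthogonal to $\mb x$.
\end{proposition}

This linear growth dominates the curvature of the sphere in \eqref{eq:prog} and the tilt of the hyperplane in \eqref{eq:lp}. Appendix~\ref{app:main} derives Theorem~\ref{thm:upper} from these two facts.

\section{Discussion and Conclusion}\label{sec:discuss}
\subsection{Relation to the literature}
\paragraph{Uniform laws for structured matrices.}
The closest technical work is by Cherapanamjeri and Nelson \cite{CN}. They prove a uniform law of large numbers for stacked Hadamard transforms with Gaussian diagonals, using $O(\log^5n)$ blocks at constant accuracy and confidence. They also give a logarithmic lower bound. The idea of sorting coefficients by size and conditioning on the large ones appears there. Our Lemma~\ref{lem:lln}, needed only for $\theta>\theta_0$, is a law of this type for dependent Fourier coefficients. Its step-by-step correction is in the spirit of online concentration arguments \cite{EMM}. The constant $1/\log(1/\theta)$ lies below the range where such laws hold.

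\paragraph{Random sets of characters.}
Uniform convexity was used to compare $L^1$ and $L^2$ norms on spans of random characters by Talagrand \cite{Tal} and by Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT}, through majorizing measures. Our telescoping of squared norms is the one behind martingale cotype inequalities \cite{Pis}. Runs of consecutive frequencies, which we use when $p$ is bounded, are a familiar obstruction in that subject.

\paragraph{Sparse vectors in a subspace.}
Deconvolution by optimizing a ratio of norms goes back to Wiggins \cite{Wig} and Donoho \cite{Don}. LP rounding and its analysis by splitting along the support appear in \cite{QSW,QLZ}. Population inequalities like Lemma~\ref{lem:pop} are studied by Sun and Donoho \cite{SD}, who treat an anchored LP for one long signal and a short inverse filter. Ahmed and Demanet \cite{AD} study multiple inputs with random subspace structure, and Wang et al.\ \cite{WGY} study inputs with a common support. We assume neither structure.

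\subsection{Future directions}
Our bounds on $\log n/p$ at the threshold differ by $2\log\log(1/\theta)+O(1)$, and we do not know the exact constant at a fixed $\theta$. Our theorems are asymptotic in $n$ and do not cover densities that vanish with $n$. Finally, they leave open how many channels an efficient algorithm needs to reach the region in Theorem~\ref{thm:upper}(ii).

\appendix
\bigskip
\noindent Appendices~\ref{app:not} and~\ref{app:tools} collect notation and tools. Appendices~\ref{app:peak} and~\ref{app:flat} treat the two parts of a filter. Appendix~\ref{app:main} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:res} proves Theorem~\ref{thm:lower}.

\section{Basic Notations and Reductions}\label{app:not}
In Appendices~\ref{app:not}--\ref{app:main} we fix $\alpha>0$, assume $p\ge\alpha\log n$, and put $\Lambda=1+4/\sqrt\alpha$. Constants $c,C$ may depend on all fixed parameters unless called absolute. Terms $o(\cdot)$ are uniform over the filters and sets under discussion. The symbol $\g$ denotes an independent scalar standard Gaussian, and $\gamma$ denotes standard Gaussian measure on a Euclidean space. For measures and distances on spaces of arrays we use the unnormalized Frobenius norm $\|\cdot\|_F$.

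\paragraph{Frequencies.}
Let $\wh w(\omega)=\sum_tw_te^{-2\pi\mathrm i\omega t/n}$ and $\Omega=\{0,\dots,\lfloor n/2\rfloor\}$. Let $V_\omega\subset\R^n$ be the space of real sinusoids of frequency $\omega\in\Omega$. Its dimension $d_\omega$ is $1$ for $\omega\in\{0,n/2\}$ and $2$ otherwise. For $A\subset\Omega$ put $V_A=\bigoplus_{\omega\in A}V_\omega$. The orthogonal projections $\mb\Pi_\omega$ and $\mb\Pi_A$ act on arrays row by row.

Convolution with $\mb w$ acts on $V_\omega$ as $|\wh w(\omega)|$ times an orthogonal map, and this action depends only on $\omega$ and $\wh w(\omega)$. By Parseval's identity,
\[
\|\mb w\|^2=\frac1n\sum_{\omega\in\Omega}d_\omega|\wh w(\omega)|^2,\qquad
\Lp{\mb T\mb w}{2}^2=\frac1n\sum_{\omega\in\Omega}d_\omega\lambda_\omega^2|\wh w(\omega)|^2,\qquad
\lambda_\omega^2:=\frac1{np}\sum_i|\wh x_i(\omega)|^2 .
\]
The \emph{spectrum} of $\mb w$ is $\{\omega\in\Omega:\wh w(\omega)\ne0\}$. Let $R\to\infty$ be the largest integer with $R^R\le\sqrt{\log n}$. Call $A$ \emph{small} if $\dim V_A\le n/R$.

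\paragraph{Flat and peaked parts.}
Let $\|\mb w\|=1$. For some $M\in\{R,R^2,\dots,R^R\}$, the frequencies with $M<|\wh w|^2\le RM$ contribute at most $1/R$ to $\|\mb w\|^2$. Let $\mb w^\flat$ and $\mb w^\sharp$ be the projections of $\mb w$ on the frequencies with $|\wh w|^2\le M$ and $|\wh w|^2>RM$, respectively. The spectrum $A$ of $\mb w^\sharp$ has $\dim V_A\le n/(RM)$, so it is small. Fourier inversion and Cauchy--Schwarz give the second bound in
\begin{equation}\label{eq:split}
\|\mb w-\mb w^\flat-\mb w^\sharp\|\le R^{-1/2},\qquad\|\mb w^\sharp\|_\infty\le R^{-1/2}.
\end{equation}

\paragraph{Words.}
Fix $\eta\in(0,1)$. For $\|\mb w\|\le1$ define $\mb w'$ as follows. Delete the Fourier coefficients of modulus less than $\eta/3$. Round the other moduli down to integer powers of $1+\eta/3$, and round their arguments to the nearest multiple of $\pi/\lceil10/\eta\rceil$, keeping conjugate symmetry. Then $\|\mb w'\|\le\|\mb w\|$ and $\|\mb w-\mb w'\|\le\eta$. The nonzero coefficients of $\mb w'$ lie in a fixed set $\mc C\subset\mathbb C\setminus\{0\}$ of size $O(\log n)$.

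A \emph{word} is a sequence $(\omega_j,c_j)_{j\le k}$ in which the $\omega_j$ are distinct and form a small set, $c_j\in\mc C$, and $c_j$ is real when $d_{\omega_j}=1$. Let $\mb M_j$ be the action of the multiplier $c_j$ on $V_{\omega_j}^p$. If $\mb w$ has small spectrum, its \emph{sorted word} lists the nonzero coefficients of $\mb w'$ with $|c_1|\ge\dots\ge|c_k|$. Every prefix of a word is a word. For a sorted word, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j\le l}u_j\le\sum_{j\le l}v_j\ \text{ for all }l\le k\quad\Longrightarrow\quad\sum_{j\le k}|c_j|^2u_j\le\sum_{j\le k}|c_j|^2v_j .
\end{equation}

\section{Basic Tools}\label{app:tools}
We use Gaussian concentration, the Gaussian Poincar\'e inequality, and the inequalities of Hoeffding, Bernstein and McDiarmid. We also use two results from \cite{BCL} and \cite{Mau}, respectively:
\begin{align}
\tfrac12\big(\Lp{\mb u+\mb v}{s}^2+\Lp{\mb u-\mb v}{s}^2\big)&\ge\Lp{\mb u}{s}^2+(s-1)\Lp{\mb v}{s}^2&&(1<s\le2),\label{eq:bcl}\\
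\int e^{\dist(\cdot,K)^2/4}\,d\gamma&\le1/\gamma(K)&&(K\text{ closed}).\label{eq:mau}
\end{align}

\begin{lemma}[Typical inputs]\label{lem:basic}
Put $\mb\beta_i=\mb b_i/\theta-\mb1$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\lambda_\omega\ge c$ and $|\lambda_\omega-1|\le4/\sqrt\alpha$ for all $\omega$. Hence $c\|\mb w\|\le\Lp{\mb T\mb w}{2}\le\Lambda\|\mb w\|$.
\item[(b)] $n^{-1}\sum_\omega d_\omega(\lambda_\omega^2-1)^2\le p^{-3/4}$.
\item[(c)] $|\ip{\mb T\mb u}{\mb x}|+|\ip{\mb T\mb u}{\sign\mb x}|\le o(1)\|\mb u\|$ whenever $u_0=0$.
\item[(d)] $\sum_i|\wh\beta_i(\omega)|^2\le Cnp$ for all $\omega\in\mathbb Z_n$.
\end{enumerate}
Part (a) also holds when $\theta=1$.
\end{lemma}
\begin{proof}
(a) Condition on $\mb b$ and put $N_i=\|\mb b_i\|_1/\theta$. As a function of the Gaussian entries, $\lambda_\omega$ has squared Lipschitz constant at most $\max_iN_i/(np)\le1/(\theta p)$. Its second moment is $\avg\mb b/\theta$, which is $1+o(1)$ w.h.p. By the Poincar\'e inequality its mean is also $1+o(1)$.

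If $p>n$, concentration gives $\lambda_\omega=1+o(1)$ for all $\omega$. If $p\le n$, then w.h.p.\ all $N_i\in[n/2,2n]$. A deviation of $3/\sqrt\alpha$ from the mean then has probability at most $2e^{-9p/(4\alpha)}\le2n^{-9/4}$. Moreover, the real or the imaginary part of each $\wh x_i(\omega)$ has variance at least $n/4$. Thus
\[
\mathbb P(\lambda_\omega\le c\mid\mb b)\le\mathbb P(\chi_p^2\le4c^2p)\le(4ec^2)^{p/2}\le n^{-2}
\]
for small $c$. Take a union bound over $\omega$.

(b) Each $\lambda_\omega^2$ has mean $1$ and variance at most $C/p$. Apply Markov's inequality.

(c) Let $f$ be the identity or the sign function. Then $\ip{\mb T\mb u}{f(\mb x)}=\sum_{j\ne0}u_j\xi_j$, where $\xi_j=(np)^{-1}\sum_{i,t}x_{i,t-j}f(x_{it})$. The summands are centered, and each is correlated with at most one other. So $\E\sum_{j\ne0}\xi_j^2\le C/p$. Apply Markov's inequality and Cauchy--Schwarz.

(d) The variables $\wh\beta_i(\omega)/\sqrt n$ are independent over $i$ and have sub-Gaussian norm at most $C$. Apply Bernstein's inequality and a union bound, using $p\ge\alpha\log n$.
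\end{proof}

For $\mb u\in\R^n$ and $v\in\R$ define $F_{\mb u}(v)=\E|v+\mb u^\top\mb x'|$, where $\mb x'$ is an independent copy of $\mb x_1$. This function of $v$ is even, convex and $1$-Lipschitz. Also $|F_{\mb u}-F_{\mb u'}|\le\|\mb u-\mb u'\|$.

\begin{lemma}[Population loss]\label{lem:pop}
For unit $\mb w$, we have $F_{\mb w}(0)\ge\rho\,[1+\frac{1-\theta}2(1-\|\mb w\|_\infty^2)]$.
\end{lemma}
\begin{proof}
Let $J$ be the support of $\mb x'$ and $U=\|\mb w_J\|^2\in[0,1]$. Then $F_{\mb w}(0)=(\rho/\theta)\E\sqrt U$. Now use $\sqrt U\ge U+U(1-U)/2$, together with $\E U=\theta$, $\E U(1-U)=\theta(1-\theta)(1-\|\mb w\|_4^4)$ and $\|\mb w\|_4^4\le\|\mb w\|_\infty^2$.
\end{proof}

\section{Filters with Small Spectrum}\label{app:peak}
The Fourier coefficients of a sparse input are dependent. We first add a little noise, for the analysis only, so that they can be compared with independent Gaussians. With $\eta$ as in the definition of words, put $\wt{\mb x}=\sqrt{1-\eta^2}\,\mb x+\eta\mb g'$, where $\mb g'$ is an independent standard Gaussian array. Define $\wt{\mb T}$ from $\wt{\mb x}$. Lemma~\ref{lem:basic}(a), applied to $\mb x$ and $\mb g'$, gives w.h.p.
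\begin{equation}\label{eq:approx}
\Lp{\wt{\mb T}\mb w'-\mb T\mb w}{2}\le3\Lambda\eta\qquad\text{for all }\|\mb w\|\le1.
\end{equation}

\begin{lemma}[Gaussian comparison]\label{lem:comp}
Condition on any $\mb b$ satisfying Lemma~\ref{lem:basic}(d). Let $A$ be small and nonempty, with $D=\dim V_A$. For large $n$, the density of $\mb\Pi_A\wt{\mb x}$ on $V_A^p$ is at most $1$, and every Borel set $E$ satisfies
\[
\mathbb P(\mb\Pi_A\wt{\mb x}\in E\mid\mb b)\le e^{o(Dp)}\gamma(E)^{\theta/2}.
\]
\end{lemma}
\begin{proof}
The rows are independent centered Gaussians on $V_A$ with covariances
\[
\mb\Sigma_i=\mb I+(1-\eta^2)\mb\Pi_A\diag(\mb\beta_i)\mb\Pi_A.
\]
The $Dp$ eigenvalues $v$ of these matrices lie in $[\eta^2,1/\theta]$. In the complex Fourier basis, $\diag(\mb\beta_i)$ has entries $\wh\beta_i(\omega-\omega')/n$. Hence
\[
\sum_v(v-1)^2=\sum_i\|\mb\Sigma_i-\mb I\|_F^2\le CD^2p/n=o(Dp).
\]
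By Cauchy--Schwarz, $\sum_v|\log v|=o(Dp)$. The density is therefore at most $(2\pi)^{-Dp/2}e^{o(Dp)}\le1$.

For $v\in[\eta^2,1/\theta]$, direct integration gives
\[
\int\Big(\frac{d\mc N(0,v)}{d\gamma}\Big)^{1+\theta}d\gamma=v^{-\theta/2}\big(1-\theta(v-1)\big)^{-1/2}\le e^{C(v-1)^2}.
\]
The inequality holds because the logarithm of the middle expression is smooth on this interval and vanishes with its derivative at $1$. Multiply over the eigenvalues and apply H\"older's inequality, noting that $\theta/(1+\theta)\ge\theta/2$.
\end{proof}

\subsection{A lower bound without concentration}
\begin{proposition}[Cost of interpolation]\label{prop:small}
Fix any $\alpha>0$ and $s\in(1,2]$. Then w.h.p., for every $\mb w$ with small spectrum $A$ and every array $\mb z$ with $\mb\Pi_A\mb z=\mb T\mb w$,
\[
\Lp{\mb z}{s}\ge\frac{\sqrt{s-1}}{100}\,e^{-1/(2\alpha)}\|\mb w\|.
\]
\end{proposition}
\begin{proof}
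\emph{Step 1: successive interpolants.} Fix a word of length $k$ and put $D=\sum_{j\le k}d_{\omega_j}$. Let $\mb z_0=\mb0$. Let $\mb z_j$ be the unique array of least $L^s$ norm such that
\[
\mb\Pi_{\omega_l}\mb z_j=\mb M_l\mb\Pi_{\omega_l}\wt{\mb x}\qquad(l\le j).
\]
The midpoint of $\mb z_{j-1}$ and $\mb z_j$ satisfies the first $j-1$ constraints, so its norm is at least that of $\mb z_{j-1}$. By \eqref{eq:bcl},
\begin{equation}\label{eq:inc}
\Lp{\mb z_j}{s}^2-\Lp{\mb z_{j-1}}{s}^2\ge\frac{s-1}2\Lp{\mb z_j-\mb z_{j-1}}{s}^2 .
\end{equation}
Define the prediction error and the mean length of its rows by
\[
\mb\xi_j=\mb\Pi_{\omega_j}\wt{\mb x}-\mb M_j^{-1}\mb\Pi_{\omega_j}\mb z_{j-1}\in V_{\omega_j}^p,\qquad\Delta_j=\frac1p\sum_i\|\mb\xi_{j,i}\|.
\]
These depend on the word only through its first $j$ letters, and $\mb M_j\mb\xi_j=\mb\Pi_{\omega_j}(\mb z_j-\mb z_{j-1})$.

The entries of $\mb\Pi_\omega$ are bounded by $2/n$, so its norm on $L^1$ is at most $2$. Every $\mb v\in V_\omega$ has $\|\mb v\|_\infty\le\sqrt{2/n}\|\mb v\|$, and therefore $\|\mb v\|_1\ge\sqrt{n/2}\|\mb v\|$. It follows that
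\[
\Lp{\mb z_j-\mb z_{j-1}}{s}\ge\tfrac12\Lp{\mb M_j\mb\xi_j}{1}\ge|c_j|\Delta_j/\sqrt{8n}.
\]
Summing \eqref{eq:inc} gives
\begin{equation}\label{eq:tel}
\Lp{\mb z_k}{s}^2\ge\frac{s-1}{16n}\sum_{j\le k}|c_j|^2\Delta_j^2 .
\end{equation}

\emph{Step 2: no word predicts well.} Condition on $\mb b$ as in Lemma~\ref{lem:comp}. The map $(\mb\Pi_{\omega_j}\wt{\mb x})_{j\le k}\mapsto(\mb\xi_j)_{j\le k}$ subtracts from each block a function of the earlier blocks. It is thus a bijection that preserves Lebesgue measure. So $(\mb\xi_j)_{j\le k}$ has density at most $1$, in dimension $m=Dp$.

Put $\beta=e^{-1/(2\alpha)}/16$. If $\sum_j\Delta_j^2\le\beta^2D$, then $\sum_j\Delta_j\le\beta D$. In orthonormal bases of the $V_{\omega_j}$, the $m$ coordinates of $(\mb\xi_j)$ then have $\ell^1$ norm at most $\sqrt2\beta m$. The probability of this event is at most the volume of that $\ell^1$ ball:
\[
\frac{(2\sqrt2\beta m)^m}{m!}\le(8\beta)^{Dp}\le2^{-kp}n^{-D/2}.
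\]
Since $\sum_{\omega\in\Omega}n^{-d_\omega/2}\le1$ for $n\ge16$, the sum of these probabilities over all words is at most $\sum_{k\ge1}(|\mc C|2^{-p})^k=o(1)$. Thus w.h.p.\ every word satisfies
\begin{equation}\label{eq:words}
\sum_{j\le k}\Delta_j^2\ge\beta^2\sum_{j\le k}d_{\omega_j}.
\end{equation}

\emph{Step 3: conclusion.} By homogeneity take $\|\mb w\|=1$, and use its sorted word. Apply \eqref{eq:words} to every prefix, and then \eqref{eq:abel}. This gives $\sum_j|c_j|^2\Delta_j^2\ge\beta^2n\|\mb w'\|^2$. The array $\mb z+\wt{\mb T}\mb w'-\mb T\mb w$ satisfies all $k$ constraints, so its $L^s$ norm is at least that of $\mb z_k$. By \eqref{eq:tel} and \eqref{eq:approx},
\[
\Lp{\mb z}{s}\ge\frac{\sqrt{s-1}}{64}e^{-1/(2\alpha)}(1-\eta)-3\Lambda\eta .
\]
Choose the constant $\eta$ small enough in terms of $\alpha$ and $s$.
\end{proof}

\subsection{Concentration for large $\alpha$}
\begin{lemma}\label{lem:lln}
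Fix $\eps\in(0,1)$, $\alpha\ge256/(\theta\eps^2)$ and a $1$-Lipschitz function $f$. Then w.h.p.\ every $\mb w$ with small spectrum and $\|\mb w\|\le1$ satisfies $|\avg f(\mb T\mb w)-\E f(\|\mb w\|\g)|\le\eps$.
\end{lemma}
\begin{proof}
We prove the upper bound, which can then be applied to $-f$. Take $\eta=\eps/100$, and note that $\Lambda\le5$. Fix $\sigma^2\in\eta^2\mathbb N\cap(0,2]$ and a word whose energies $e_j=n^{-1}\sum_{l\le j}d_{\omega_l}|c_l|^2$ are at most $\sigma^2$. Define
\[
\Psi_j(\mb z)=\avg\E f\big(\mb z+\sqrt{\sigma^2-e_j}\,\g\big).
\]
If $\mb\Xi$ is standard Gaussian in $V_{\omega_j}^p$, each entry of $\mb M_j\mb\Xi$ has variance $e_j-e_{j-1}$. So $\Psi_j(\mb z+\mb M_j\mb\Xi)$ has mean $\Psi_{j-1}(\mb z)$. Its Lipschitz constant in $\mb\Xi$ is at most $|c_j|/\sqrt{np}\le1$, so its variance is at most $1$. By Cantelli's inequality, the closed set
\[
K_j(\mb z)=\{\mb\Xi:\Psi_j(\mb z+\mb M_j\mb\Xi)\le\Psi_{j-1}(\mb z)+\eta/n\}
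\]
has Gaussian measure at least $\eta^2/(2n^2)$.

Start from $\mb z_0=\mb0$. Let $\mb\Xi_j$ be the point of $K_j(\mb z_{j-1})$ nearest to $\mb\Pi_{\omega_j}\wt{\mb x}$, with ties broken lexicographically. Let $\Delta_j$ be the distance between them, and put $\mb z_j=\mb z_{j-1}+\mb M_j\mb\Xi_j$. By construction,
\begin{equation}\label{eq:psi}
\Psi_k(\mb z_k)\le\E f(\sigma\g)+\eta .
\end{equation}
If the blocks $\mb\Pi_{\omega_j}\wt{\mb x}$ were independent standard Gaussians, successive use of \eqref{eq:mau} would give $\E\exp(\sum_j\Delta_j^2/4)\le(2n^2/\eta^2)^k$. Markov's inequality and Lemma~\ref{lem:comp} therefore yield
\[
\mathbb P\Big(\sum_{j\le k}\Delta_j^2>\eps^2pk/8\ \Big|\ \mb b\Big)\le\big(Cn^2e^{-\theta\eps^2p/64+o(p)}\big)^k.
\]
There are at most $(n|\mc C|)^k$ words of length $k$ and $O(1)$ values of $\sigma$. Also $\theta\eps^2p/64\ge4\log n$. So w.h.p.\ none of these events occurs.

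Given $\mb w$, take its sorted word and the least admissible $\sigma$. Then $\sigma^2-\|\mb w'\|^2\le\eta^2$ and $|\sigma-\|\mb w\||\le\eta$. Orthogonality and \eqref{eq:abel} give
\[
\Lp{\wt{\mb T}\mb w'-\mb z_k}{2}^2=\frac1{np}\sum_j|c_j|^2\Delta_j^2\le\eps^2/8 .
\]
By \eqref{eq:psi}, $\avg f(\mb z_k)\le\E f(\|\mb w\|\g)+3\eta$. With \eqref{eq:approx}, the total error is at most $\eps/\sqrt8+18\eta\le\eps$.
\end{proof}

\section{Filters with Flat Spectrum}\label{app:flat}
\begin{proposition}\label{prop:flat}
Fix any $\alpha>0$. Then w.h.p.\ every unit $\mb w$ satisfies
\begin{align}
\Lp{\mb T\mb w^\flat}{2}&=\|\mb w^\flat\|+o(1),\label{eq:f1}\\
\Lp{\mb T\mb w}{1}&=\avg F_{\mb w^\flat}(\mb T\mb w^\sharp)+o(1),\label{eq:f2}\\
\Lp{(\mb1-\mb b)\odot\mb T\mb w}{1}&=(1-\theta)\Lp{\mb T\mb w}{1}+o(1)\qquad\text{if }w_0=0.\label{eq:f3}
\end{align}
\end{proposition}
\begin{proof}
By Cauchy--Schwarz and Lemma~\ref{lem:basic}(b), the squares of the two norms in \eqref{eq:f1} differ by at most $\sqrt M\,p^{-3/8}$. This is $o(1)$ because $M\le\sqrt{\log n}$.

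For the other claims fix $\eps\in(0,1)$. Consider deterministic $M\in\{R,\dots,R^R\}$, $A$, $\mb u$ and $\mb v$ with
\begin{equation}\label{eq:class}
\|\mb u\|\le1,\quad\max_\omega|\wh u(\omega)|^2\le M,\quad\dim V_A\le\frac n{RM},\quad\mb v\in V_A^p,\quad\Lp{\mb v}{2}\le\Lambda.
\end{equation}
Let the mask $\mb m$ be $\mb1$ or $\mb1-\mb b$, and put $\Phi=\Lp{\mb m\odot(\mb v+\mb T\mb u)}{1}$.

\emph{Concentration at one point.} Given $\mb b$, the variable $\Phi$ is $\sqrt{M/(\theta np)}$-Lipschitz in the Gaussian entries. Its conditional mean is the average of $m_{it}\E|v_{it}+\sigma_{it}\g|$, where $\sigma_{it}^2=\theta^{-1}\sum_ju_j^2b_{i,t-j}\le1/\theta$. Replace $\sigma_{it}$ by $(\sigma_{it}^2+\eps^2)^{1/2}$. This changes the conditional mean by at most $\eps$ and makes each term $(2\eps)^{-1}$-Lipschitz in $\sigma_{it}^2$.

Flipping $b_{it}$ changes the variances by at most $1/\theta$ in total, and it changes at most one mask entry. So it changes the modified mean by at most $C(1+|v_{it}|)/(np)$. The squares of these bounds sum to at most $C/(np)$. Gaussian concentration and McDiarmid's inequality give
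\[
\mathbb P(|\Phi-\E\Phi|>4\eps)\le4e^{-cnp/M}.
\]

\emph{Uniformity.} For each $M$ there are at most $2^n$ sets $A$. The admissible $\mb u$ have an $\eps$-net of size at most $(3/\eps)^n$. For each $A$, the admissible $\mb v$ have an $\eps$-net in $L^2$ of size at most $(3\Lambda/\eps)^{np/(RM)}$. The logarithm of the total count is at most $Cn+Cnp/(RM)$. This is $o(np/M)$, since $M=o(p)$ and $R\to\infty$. A union bound thus covers all net points for all $R$ values of $M$.

By Lemma~\ref{lem:basic}(a), w.h.p.\ $\Phi$ is $\Lambda$-Lipschitz in each of $\mb u$ and $\mb v$, and so is $\E\Phi$. Since $\eps$ is arbitrary, w.h.p.\ $\Phi=\E\Phi+o(1)$ uniformly over \eqref{eq:class}.

\emph{The means.} For $\mb m=\mb1$ we have $\E\Phi=\avg F_{\mb u}(\mb v)$. For $\mb m=\mb1-\mb b$ we have $\E\Phi=(1-\theta)\avg F_{\mb u-u_0\mb e_0}(\mb v)$. Uniformity allows us to substitute $\mb u=\mb w^\flat$ and $\mb v=\mb T\mb w^\sharp$. By \eqref{eq:split}, $\mb v+\mb T\mb u$ is within $o(1)$ of $\mb T\mb w$ in $L^2$, and $w_0=0$ implies $u_0=o(1)$. This proves \eqref{eq:f2} and \eqref{eq:f3}.
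\end{proof}

\section{Geometry and Exact Recovery}\label{app:main}
\subsection{Proof of Proposition~\ref{prop:loc}}
\paragraph{Case (i): small $\theta$.}
Put $\ell=\log(1/\theta)$, $1/\alpha=\ell-2\log\ell-C_0$ and $\delta=1000e^{1-C_0/2}$. We choose the absolute constant $C_0$ large at the end, so that $\delta$ is small. We then choose $\theta_0$ so that $\ell\ge2$ and $\alpha>0$ for all $\theta\le\theta_0$. Note that $\Lambda\le5\sqrt\ell$.

Let $s=\ell/(\ell-1)$, and suppose that $\mb z=\mb T\mb w$ has $\Lp{\mb z}{1}\le2\rho\Lp{\mb z}{2}$. H\"older's inequality and $\theta^{-1/\ell}=e$ give
\[
\Lp{\mb z}{s}\le\Lp{\mb z}{1}^{1-2/\ell}\Lp{\mb z}{2}^{2/\ell}\le2e\sqrt\theta\,\Lp{\mb z}{2}.
\]
The projection of $\mb z$ on the spectrum of $\mb w^\sharp$ is $\mb T\mb w^\sharp$. Since $s-1\ge1/\ell$, Proposition~\ref{prop:small} yields
\[
\Lambda\|\mb w^\sharp\|\le5\sqrt\ell\cdot100\sqrt\ell\,e^{1/(2\alpha)}\cdot2e\sqrt\theta\,\Lp{\mb z}{2}=\delta\Lp{\mb z}{2}.
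\]
By \eqref{eq:split} and \eqref{eq:f1}, $\Lp{\mb z}{2}\le1+\delta\Lp{\mb z}{2}+o(1)$. For $\delta\le1/4$ we obtain, in turn,
\[
\Lp{\mb z}{2}\le1+2\delta,\qquad\|\mb w-\mb w^\flat\|\le2\delta,\qquad\Lp{\mb z}{2}\ge\Lp{\mb T\mb w^\flat}{2}\ge1-3\delta .
\]
The function $F_{\mb w^\flat}$ is smallest at $0$. Apply \eqref{eq:f2}, and then Lemma~\ref{lem:pop} to $\mb w^\flat/\|\mb w^\flat\|$, to get
\[
\Lp{\mb z}{1}\ge F_{\mb w^\flat}(0)-o(1)\ge\rho\Big[1+\frac{1-\theta}2(1-\|\mb w\|_\infty^2)-C'\delta\Big]
\]
with $C'$ absolute. Here $\eps_0\ge1/8000$, so a large absolute $C_0$ gives both claims.

\paragraph{Case (ii): general $\theta$.}
Put $\eps=\rho\eps_0/4$ and $\alpha=256/(\theta\eps^2)$. This has the form $C_1\theta^{-2}(1-\theta)^{-6}$. Lemma~\ref{lem:basic}(a) gives the first claim.

Apply Lemma~\ref{lem:lln} to the functions $f_\sigma(v)=\E|v+\sigma\g|$, with $\sigma$ in a finite $\eps$-net of $[0,\theta^{-1/2}]$. Its conclusion then holds for every $\sigma$ in this interval, with error $3\eps$. Let $J$ be an independent Bernoulli$(\theta)$ subset of $\mathbb Z_n$. Then $F_{\mb u}=\E_Jf_{\|\mb u_J\|/\sqrt\theta}$, so \eqref{eq:f2} gives
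\[
\Lp{\mb T\mb w}{1}\ge\sqrt{2/\pi}\;\E_J\big(\|\mb w^\sharp\|^2+\|\mb w^\flat_J\|^2/\theta\big)^{1/2}-3\eps-o(1).
\]
The variable
\[
\theta^{-1}\big(\|(\mb w^\sharp+\mb w^\flat)_J\|^2-\|\mb w_J^\flat\|^2\big)=\theta^{-1}\sum_{t\in J}w_t^\sharp(w_t^\sharp+2w_t^\flat)
\]
has mean $\|\mb w^\sharp\|^2$, by orthogonality. Its variance is at most $4\|\mb w^\sharp\|_\infty^2/\theta=o(1)$. Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the main term above equals $F_{\mb w^\sharp+\mb w^\flat}(0)+o(1)=F_{\mb w}(0)+o(1)$. Lemma~\ref{lem:pop} gives the second claim.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Proposition~\ref{prop:loc} implies that $\Lp{\mb z}{1}\ge\frac\rho2\Lp{\mb z}{2}$ for all $\mb z\in\mc L$. Write $\mb\zeta=\mb T\mb u+\xi\mb x$ with $u_0=0$. Since $\mb\zeta\perp\mb x$, Lemma~\ref{lem:basic}(c) gives $\xi=o(1)\|\mb u\|$. Lemma~\ref{lem:basic}(a) gives $\|\mb u\|\le C\Lp{\mb T\mb u}{2}$. Hence $\Lp{\mb\zeta}{2}=(1+o(1))\Lp{\mb T\mb u}{2}$ and, by (c) again, $\ip{\mb\zeta}{\sign\mb x}=o(1)\Lp{\mb\zeta}{2}$. Split the $L^1$ norm along the support of $\mb x$ and use \eqref{eq:f3}:
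\begin{align*}
\Lp{\beta\bar{\mb x}+\mb\zeta}{1}&\ge\ip{\beta\bar{\mb x}+\mb\zeta}{\sign\mb x}+\Lp{(\mb1-\mb b)\odot\mb T\mb u}{1}\\
&\ge\beta\rho_n+\big((1-\theta)\rho/2-o(1)\big)\Lp{\mb\zeta}{2}.
\end{align*}
The last coefficient exceeds $\nu$ for large $n$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We work in $\mc L$ through \eqref{eq:iso}. Signed shifts preserve $\mc L$ and all the norms.

(i) Let $\mb z\in\mc L$ have unit $L^2$ norm, and let $d\le\sqrt2$ be its $L^2$ distance to the nearest signed shift of $\bar{\mb x}$.

Suppose first that $d\le(1-\theta)/7$. After a signed shift, $\mb z=\cos\vartheta\,\bar{\mb x}+\mb\zeta$ with $\vartheta\in[0,\pi/2]$, $\mb\zeta\perp\mb x$ and $\Lp{\mb\zeta}{2}=\sin\vartheta\in[d/\sqrt2,d]$. By Proposition~\ref{prop:sharp},
\[
\Lp{\mb z}{1}-\rho_n\ge\nu\sin\vartheta-\rho_n\sin^2\vartheta\ge\tfrac\nu2\sin\vartheta\ge\nu d/3 .
\]

To handle larger $d$, suppose that $\Lp{\mb z}{1}\le(1+\eps_0)\rho$. Write $\mb z=\mb T\mb w/\Lp{\mb T\mb w}{2}$ with $\|\mb w\|=1$. Proposition~\ref{prop:loc} gives $1-\|\mb w\|_\infty^2\le8\eps_0/(1-\theta)$. After a signed shift $w_0=\|\mb w\|_\infty$, and Lemma~\ref{lem:basic}(c) gives
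\[
\ip{\mb z}{\bar{\mb x}}\ge\frac{w_0-o(1)}{1+\eps_0}\ge1-\frac{10\eps_0}{1-\theta}.
\]
Thus $d^2\le(1-\theta)^2/50$. Consequently, $d>(1-\theta)/7$ implies $\Lp{\mb z}{1}-\rho_n\ge\eps_0\rho-o(1)\ge\eps_0\rho d/2$. In both cases, multiplying by $\sqrt\theta$ gives (i).

(ii) After a signed shift, $\mb Z\mb q_\star=\bar{\mb x}$ and $\mb Z\mb r=\cos\vartheta\,\bar{\mb x}+\mb\zeta_0$, with $\mb\zeta_0\perp\mb x$ and $0\le\tan\vartheta\le(1-\theta)/6$. A feasible point $\beta\bar{\mb x}+\mb\zeta$ with $\mb\zeta\perp\mb x$ has $\beta=(1-\ip{\mb\zeta_0}{\mb\zeta})/\cos\vartheta$. By Proposition~\ref{prop:sharp}, its $L^1$ norm is at least
\[
\rho_n/\cos\vartheta+(\nu-\rho_n\tan\vartheta)\Lp{\mb\zeta}{2}.
\]
The coefficient in parentheses is positive, so the unique minimizer is $\bar{\mb x}/\cos\vartheta$.

(iii) A global minimizer satisfies $\varphi_0(\mb r)\le\varphi_\mu(\mb r)\le\varphi_0(\mb q_\star)+\mu/2$. By (i), it lies within $1500\mu/(\theta(1-\theta)^3)\le(1-\theta)/7$ of a target. Apply (ii).\qed

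\section{Resonance}\label{app:res}
In this appendix $1\le p\le\alpha\log n$. A \emph{cone} is a Borel set that is invariant under multiplication by positive scalars.

\begin{lemma}[Rare patterns occur]\label{lem:second}
Fix $K\ge1$. Let $\mc K_n\subset\mathbb C^{K\times p}$ be a cone, and let $A_1,\dots,A_N$ be disjoint $K$-element sets of integers in $(0,n/2)$. If $N\gamma(\mc K_n)\to\infty$, then w.h.p.\ $(\wh x_i(\omega))_{\omega\in A_l,\,i\le p}\in\mc K_n$ for some $l$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, w.h.p.\ $|\wh\beta_i(\omega)|\le n^{2/3}$ for all $i$ and $\omega$. Condition on such a $\mb b$. Take the real and imaginary parts of $\sqrt{2/n}\,\wh x_i(\omega)$, for $i\le p$ and $\omega$ in one or two of the sets $A_l$. They form a Gaussian vector of dimension $m\le4Kp$. Its covariance lies between $(1-\delta)\mb I$ and $(1+\delta)\mb I$, where $\delta=O(n^{-1/3})$.

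Put $B=(\frac{1+\delta}{1-\delta})^{m/2}=1+o(1)$. The density of this vector is at most $B$ times that of $\mc N(\mb0,(1+\delta)\mb I)$ and at least $B^{-1}$ times that of $\mc N(\mb0,(1-\delta)\mb I)$. Both laws agree with $\gamma$ on cones. So each event has probability $(1+o(1))\gamma(\mc K_n)$, and each pair has probability $(1+o(1))\gamma(\mc K_n)^2$. Apply Chebyshev's inequality to the number of events that occur.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:res}}
By passing to subsequences, we may assume that $p\to\infty$ or that $p$ is constant.

\paragraph{Case (i): $p\to\infty$.}
Fix $r>0$ with $2e^{-1-1/\alpha}<r^2<2/3$. This is possible because $\alpha\le10$. Consider the cone
\[
\mc K_n=\big\{\mb G\in\mathbb C^p\setminus\{\mb0\}:\|\mb G\|_1\le(r+2/\sqrt p)\sqrt p\,\|\mb G\|\big\}.
\]
It contains the set $E$ defined by
\[
\sum_{i\ge2}|G_i|\le rp,\qquad\sum_{i\ge2}|G_i|^2\le p,\qquad p\le\|\mb G\|^2\le p+1 .
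\]
The first condition defines a ball in $\mathbb C^{p-1}$ of volume
\[
\frac{(2\pi)^{p-1}(rp)^{2p-2}}{(2p-2)!}=(\pi e^2r^2/2)^pe^{o(p)}.
\]
The moduli of a uniform point in this ball are distributed as $rp\,\Gamma_i/(\Gamma_0+\sum_{j\ge2}\Gamma_j)$. Here the variables are independent, $\Gamma_0$ is standard exponential, and the others are Gamma$(2,1)$. Thus $p^{-1}\sum_{i\ge2}|G_i|^2\to3r^2/2<1$ in probability, and the second condition keeps a fraction $1-o(1)$ of the ball. The third condition then confines $G_1$ to an annulus of area $\pi$.

The Gaussian density $\pi^{-p}e^{-\|\mb G\|^2}$ is at least $\pi^{-p}e^{-p-1}$ on $E$. Since $er^2/2>e^{-1/\alpha}$, we obtain
\[
\gamma(\mc K_n)\ge(er^2/2)^pe^{-o(p)}\ge n^{-1+c}
\]
for some $c>0$. At most $\sqrt n$ elements of $\mathbb Z_n$ have order at most $n^{1/4}$. Lemma~\ref{lem:second} therefore finds, w.h.p., a frequency $\omega\in(0,n/2)$ of larger order with $(\wh x_i(\omega))_i\in\mc K_n$.

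For $w_t=\cos(2\pi\omega t/n)$, row $i$ of $\mb T\mb w$ is a sinusoid of amplitude $|\wh x_i(\omega)|$. Its mean square is $|\wh x_i(\omega)|^2/2$. Its mean absolute value is $(2/\pi+o(1))|\wh x_i(\omega)|$, because the order of $\omega$ is large. Hence
\[
\Lp{\mb T\mb w}{1}/\Lp{\mb T\mb w}{2}\le2\sqrt2\,r/\pi+o(1).
\]
Letting $r^2$ decrease to $2e^{-1-1/\alpha}$ gives the claim.

\paragraph{Case (ii): $p$ constant.}
Fix $K\ge2$. Consider the cone where $G_{k1}\ne0$ and $|G_{ki}|<|G_{k1}|/K$ for all $k\le K$ and $i\ge2$. Its Gaussian measure is a positive constant. By Lemma~\ref{lem:second}, w.h.p.\ this pattern occurs on some run $A$ of $K$ consecutive frequencies. Set $\wh w=n/\wh x_1$ on $\pm A$ and $\wh w=0$ elsewhere.

The first row of $\mb T\mb w$ is $2\sum_{\omega\in A}\cos(2\pi\omega t/n)$. It has mean square $2K$. It is bounded by $\min\{2K,n/|t|\}$ for $|t|\le n/2$, so its mean absolute value is $O(\log K)$. Every other row has mean square at most $2/K$. The $L^1/L^2$ ratio is therefore $O(\sqrt{p/K}\log K)$, which is arbitrarily small for large $K$.\qed

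\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\mb q$ be a global minimizer and $\mb z=\mb Z\mb q$. Since $\varphi_0(\mb q)\le\min\varphi_0+\mu/2$, Proposition~\ref{prop:res} and \eqref{eq:iso} give
\[
\Lp{\mb z}{1}\le\frac4{\pi\sqrt e}e^{-1/(2\alpha)}+\frac\mu{2\sqrt\theta}+o(1)\le\tau\rho+o(1).
\]
This is the first claim. The second follows from $\|\mb q-\mb q_\star\|\ge\rho_n-\Lp{\mb z}{1}$.

For the third, fix $B>0$. The part of $\mb x$ with entries larger than $B/\sqrt\theta$ in modulus has squared $L^2$ norm converging in probability to $\E\,\g^2\mathbf 1_{|\g|>B}\le3/B^2$. So, for all targets at once,
\begin{equation}\label{eq:overlap}
|\ip{\mb q}{\mb q_\star}|\le B\theta^{-1/2}\Lp{\mb z}{1}+\sqrt3/B+o(1).
\end{equation}
Taking $B=\tau^{-1/2}$ gives the bound $3\sqrt\tau$.

Finally, let $p=o(\log n)$. Proposition~\ref{prop:res} then applies for every $\alpha\in(0,10]$, so $\min\varphi_0=o(1)$. By Jensen's inequality,
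\[
h_\mu(\sqrt\theta\,\Lp{\mb z}{1})\le\varphi_\mu(\mb q)\le\mu/2+o(1)=h_\mu(0)+o(1).
\]
Since $h_\mu$ is strictly increasing on $[0,\infty)$, this forces $\Lp{\mb z}{1}=o(1)$. Now apply \eqref{eq:overlap} with $B$ arbitrarily large.\qed

\end{document}
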